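# What Can Be Learned from an Optimal Wyner–Ziv Code? Asymptotic and Non-Asymptotic Trade-offs for General Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Wyner–Ziv code that is optimal for reconstruction can support least-squares regression at no extra rate. This paper shows that the situation is different for non-analytic losses. We consider a linear model with Gaussian side information, bounded coefficients, and an unknown noise density within a factor two of the Gaussian density of the same known variance. Codes may use common randomness, meet an average quadratic distortion constraint, and spend $\Delta$ nats beyond the Wyner–Ziv bound $nR$. We obtain three results. (i) Every coercive convex loss of polynomial growth has an explicit critical rate. Above it, an excess generalization error $O(1/n)$ is compatible with $\Delta=o(n)$. Below it, no code achieves both, provided that the range of slopes is large enough. The critical rate is infinite unless the loss is an entire function. (ii) For losses with a kink, we determine the minimax excess error up to constants when $\sqrt{n\log n}\lesssim\Delta\le n$. For quantile regression with $\Delta=o(n)$, it has order $\log\log(n/\Delta)/(\Delta\sqrt{\log(n/\Delta)})$. (iii) Analyticity is also necessary for estimating expectations from optimal codes for a general class of bounded sources with analytic side-information channels and distortion measures.**

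***Index Terms*—Source coding with side information, statistical learning, generalization error, converse bounds, quantile regression, deconvolution.**

## I. Introduction

Data compressed for reconstruction are often used later for learning. A basic question in goal-oriented communications is whether one code can be good for both purposes.

Inference from a compressed source $X$ and side information $Y$ has a long history [1]–[3], and achievable generalization errors were studied in [4]. Conflicts with reconstruction were found for hypothesis testing [5] and for perception [6]. Regression appeared to be an exception. Wei, Dupraz and Mary [7] showed that the Gaussian test channel attains the Wyner–Ziv function [8], [9] and also gives an excess least-squares error $O(1/n)$ from $n$ samples. They extended this to polynomial regression in [10]. Both papers leave converse bounds and more complex tasks open.

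A second line of work describes the output of lossy codes. The empirical distributions of good codes approach an optimal test channel [11], and random spherical codes behave like Gaussian noise for Lipschitz estimators [12]. Under Gaussian noise, deconvolution is severely ill-posed [13], and unbiased estimation requires an entire target function [14]. These facts suggest an obstacle, but they do not bound what an arbitrary code can do. For example, deconvolution converges only logarithmically, whereas appending $o(n)$ finely described samples gives polynomial convergence at the same coding rate.

In this paper, we prove converse bounds for all one-way codes, together with matching constructions. We keep the linear model of [7], let the shape of the noise be unknown within a neighborhood of the Gaussian, and allow a general convex loss. Theorem 1 identifies the rate above which an error $O(1/n)$ is compatible with optimal reconstruction. For a sufficiently large range of slopes, the two are incompatible below that rate. The critical rate is zero for least squares, but infinite for the absolute, quantile, Huber and log-cosh losses.

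Theorem 2 gives the order of the finite-blocklength trade-off for losses with a kink. For quantile regression, the $nR$ nats spent on reconstruction improve the error by less than a factor of order $\sqrt{\log n}$ over the $O(1/\Delta)$ obtainable from the $\Delta$ redundant nats alone. Theorem 3 proves the same obstruction for a general class of bounded sources, without computing their Wyner–Ziv function. These results are consistent with [7], [10], and they show that the conclusion of those papers depends on the choice of loss.

Section II states the problem. Sections III and IV treat the asymptotic and non-asymptotic regimes, and Section V treats general sources.

## II. Problem statement

Logarithms are natural and $\mathrm{KL}$ denotes relative entropy. We write $G$ for a standard normal variable, $\varphi$ for its density, and $\langle f,g\rangle=\mathbb E[f(G)g(G)]$. The orthonormal Hermite polynomials are $H_k$. We use two facts from [15].

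- *Mehler's formula:* $\mathbb E[H_k(G')|G]=u^kH_k(G)$ if $G,G'$ are standard and jointly normal with correlation $u$.
- *Hypercontractivity:* $\|H_k(G)\|_q\le(q-1)^{k/2}$ for $q\ge2$.

Positive constants $c,C$ may change from line to line. They never depend on $n$, $\Delta$, the code, or the unknown noise density.

### A. Source definitions

Fix $B>0$. Let $\mathcal P$ be the set of laws of $(X,Y)$ such that

$$X=\beta_0+\beta_1Y+N,\qquad |\beta_0|,|\beta_1|\le B. \tag{1}$$

Here $Y\sim\mathcal N(0,1)$, and $N$ is independent of $Y$, with mean $0$, variance $1$ and a density $p$ satisfying $\varphi/2\le p\le2\varphi$. Other known variances reduce to these by scaling. We denote by $P_\beta$ the member with Gaussian noise.

Fix a rate $R>0$ and set

$$D=e^{-2R},\qquad \sigma_\Phi^2=D/(1-D).$$

Then $R$ is the Wyner–Ziv rate of each $P_\beta$ at quadratic distortion $D$ [9].

### B. Regression with a general loss

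Let $\ell:\mathbb R\to[0,\infty)$ be convex and of at most polynomial growth, with $\ell(z)\to\infty$ as $|z|\to\infty$. Let $\psi$ be its right derivative. Translating $\ell$ only shifts the intercept of the predictor, so we normalize $\mathbb E\psi(G)=0$. For $b\in\mathbb R^2$ and $Q\in\mathcal P$, the generalization error and its excess are

$$L(b,Q)=\mathbb E_Q\,\ell(X-b_0-b_1Y),\qquad \mathcal E(b,Q)=L(b,Q)-\min_{b'}L(b',Q).$$

Put $\Lambda_p(a)=\int\ell(z-a)p(z)\,dz$. Its second derivative $\int p(a+z)\,\ell''(dz)$ lies between $\Lambda_\varphi''/2$ and $2\Lambda_\varphi''$, and $\Lambda''_\varphi$ is positive, continuous and polynomially bounded. Hence $\Lambda_p$ has a unique minimizer $\theta_p$. These minimizers are uniformly bounded, because $\Lambda_\varphi(\theta_p)\le4\Lambda_\varphi(0)$.

The best predictor $b^\star=(\beta_0+\theta_p,\beta_1)$ therefore lies in a fixed square $\mathcal B$. The curvature bounds and convexity give

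$$\mathcal E(b,Q)\ge c\min\{|b-b^\star|^2,1\}\ \ (b\in\mathbb R^2),\qquad \mathcal E(b,Q)\le C|b-b^\star|^2\ \ (b\in\mathcal B), \tag{2}$$

$$|\theta_p|\ge c\,|\Lambda_p'(0)|=c\,\Big|\int\psi p\Big|. \tag{3}$$

### C. Coding scheme

The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. Both terminals observe a random variable $S$ independent of the data.

**Definition 1.** *A code consists of a message $W=e(X^n,S)\in\{1,\dots,M\}$, a reconstruction $\hat X^n$ and a predictor $\hat b$, the last two being functions of $(S,W,Y^n)$. It is an $(n,R,\Delta)$ code if*

$$\log M\le nR+\Delta,\qquad \tfrac1n\mathbb E_Q\|X^n-\hat X^n\|^2\le D\quad\text{for all }Q\in\mathcal P.$$

We call $\Delta$ the redundancy and write $\delta=\Delta/n$. Codes with $\Delta=o(n)$ are asymptotically optimal for reconstruction.

**Definition 2.** *The minimax excess error is*

$$\mathcal E^\star(n,R,\Delta)=\inf_{(n,R,\Delta)\text{ codes}}\ \sup_{Q\in\mathcal P}\ \mathbb E_Q\,\mathcal E(\hat b,Q),$$

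*with $\inf\emptyset=\infty$.*

## III. Asymptotic bound on the rate-loss function

### A. Main result

Define

$$a_k=\langle\psi,H_k\rangle,\qquad \rho(\ell)=\limsup_{k\to\infty}|a_k|^{2/k}\in[0,1],\qquad R_{\rm c}(\ell)=\tfrac12\log\frac1{1-\rho(\ell)}.$$

**Theorem 1.** *For the model and losses of Section II:*

*(i) If $R>R_{\rm c}(\ell)$, then $\mathcal E^\star(n,R,\Delta_n)=O(1/n)$ for some $\Delta_n=O(\sqrt{n\log n})$.*

*(ii) If $R<R_{\rm c}(\ell)$ and $(1+B^2)\rho(\ell)>1$, then $n\,\mathcal E^\star(n,R,\Delta_n)\to\infty$ for every $\Delta_n=o(n)$.*

When $R<R_{\rm c}(\ell)$, the condition on $B$ holds if $B\ge\sigma_\Phi$ or if $\rho(\ell)=1$. It appears because the encoder sees the noise through the Gaussian perturbation $\beta_1Y$, and can deconvolve by itself when the slope is small.

### B. Converse tools

The first lemma holds for any source $P$ on standard Borel alphabets. Expectations in the converse proofs are under $P$. Let $T$ be independent and uniform on $\{1,\dots,n\}$, and set

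$$X=X_T,\qquad Y=Y_T,\qquad U=(T,S,W,X^{T-1},Y^{T-1},Y_{T+1}^n).$$

Then $U-X-Y$ is a Markov chain, $\hat X_T$ is a function $\hat x(U,Y)$, and the chain rule gives

$$nI(U;X|Y)=I(W;X^n|S,Y^n)\le\log M. \tag{4}$$

A *twin* of $Y$ is a variable $Y'$, drawn from $(X,Y)$ with fresh randomness, such that $(X,Y,Y')$ and $(X,Y',Y)$ have the same law. Define $Kw(x,y)=\mathbb E[w(X,Y')|X=x,Y=y]$ and $\mathcal G=\sigma(U,Y,Y')$. For bounded functions $h,w$ of $(X,Y)$, put

$$\Gamma(h,w)=\mathbb E(h-w+Kw)^2+\mathbb E\big(\mathbb E[w|\mathcal G]\big)^2. \tag{5}$$

**Lemma 1.** *Let $\mathbb Eh=0$, $t>0$, $t\max\{\|h\|_\infty,\|w\|_\infty\}\le1/4$, and $dQ=(1+th)\,dP$. Every code satisfies*

$$\mathrm{KL}(P_{SWY^n}\|Q_{SWY^n})\le16\,n\,t^2\,\Gamma(h,w).$$

The proof passes through a quantity of the form of Han's exponent [1]. Single-letter converses for distributed testing are developed in [16], [17], and we claim no novelty for the single-letterization itself. The twin is an exchangeable pair in the sense of Stein.

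*Proof:* Absorb $t$ into $h$ and $w$. Set

$$q=w(X,Y)-w(X,Y'),\qquad \bar q=\mathbb E[q|\mathcal G],\qquad r=\mathbb E[q-\bar q\,|\,U,X,Y].$$

Then $|r|\le1$ and $\mathbb E[r|U,Y]=0$. Exchanging $Y$ and $Y'$ preserves the law of $(U,X,Y,Y')$ and changes the signs of $q$ and $\bar q$. Hence also $\mathbb E[r|U,X]=0$.

Let $V_i=(S,W,X^{i-1},Y_{i+1}^n)$. Given $V_i$, the vector $Y^{i-1}$ is independent of the $i$th pair and its twin. So on $\{T=i\}$, $r$ is a function $r_i(V_i,X_i,Y_i)$.

Consider the process that starts from $(S,W,X^n)$ and, for $i=n,\dots,1$, moves from $(V_i,X_i)$ to $(V_i,Y_i)$ by drawing $Y_i$ and deleting $X_i$. We run it in two ways.

- Start from $Q_{SWX^n}$ and draw $Y_i$ from $Q_{Y|X}$. The final law is $Q_{SWY^n}$.
- Start from $P_{SWX^n}$ and draw $Y_i$ from $(1+r_i)P_{Y|X}$. This is a probability kernel because $\mathbb E[r_i|V_i,X_i]=0$. Since $\mathbb E[r_i|V_i,Y_i]=0$, each state has its $P$-law by induction. The final law is $P_{SWY^n}$.

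Let $h_0=\mathbb E[h|X]$. Data processing and the chain rule bound the divergence of the final laws by

$$-n\mathbb E\log(1+h_0)+n\mathbb E\Big[(1+r)\log\frac{(1+r)(1+h_0)}{1+h}\Big]=n\mathbb E\Big[(1+r)\log\frac{1+r}{1+h}\Big].$$

Since $\mathrm{KL}\le\chi^2$, this is at most $2n\mathbb E(h-r)^2$. Finally, $h-r=(h-w+Kw)+\mathbb E[\bar q|U,X,Y]$ and $\mathbb E\bar q^2\le4\mathbb E(\mathbb E[w|\mathcal G])^2$. ∎

Now fix $P=P_\beta$ with $\beta_1\ne0$. Call a bounded $h:\mathbb R\to\mathbb R$ *admissible* if $\langle h,z^i\rangle=0$ for $i=0,1,2$, and identify it with the function $h(N)$ of $(X,Y)$. Fix bounded $e_0,e_1,e_2$ with $\langle e_i,z^{i'}\rangle=\mathbf 1\{i=i'\}$. Every bounded $f$ then gives the admissible function

$$f^\circ=f-\sum_{i=0}^2\langle f,z^i\rangle e_i. \tag{6}$$

For admissible $h$, the law $Q$ of Lemma 1 belongs to $\mathcal P$. By (2) and (3), $\mathcal E(b,P)+\mathcal E(b,Q)\ge ct^2\langle\psi,h\rangle^2$ for every $b$. If $32nt^2\Gamma\le1$, Pinsker's inequality shows that the two laws of $(S,W,Y^n)$ are within $1/2$ in total variation. Thus, for $t$ as in Lemma 1,

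$$32nt^2\Gamma(h,w)\le1\quad\Longrightarrow\quad\max_{Q'\in\{P,Q\}}\mathbb E_{Q'}\mathcal E(\hat b,Q')\ge c\,t^2\langle\psi,h\rangle^2, \tag{7}$$

where $c$ does not depend on $h$ or $w$.

To bound $\Gamma$ we use the distortion constraint. Let $\alpha=1/(1+\beta_1^2)$. Then

$$Y=\alpha\beta_1(X-\beta_0)+\xi,\qquad N=\alpha(X-\beta_0)-\beta_1\xi,$$

where $\xi\sim\mathcal N(0,\alpha)$ is independent of $(U,X)$. For $\lambda\in[0,1)$, the *$\lambda$-twin* is obtained by replacing $\xi$ with $\lambda\xi+\sqrt{1-\lambda^2}\,\xi'$, where $\xi'$ is a fresh copy of $\xi$. Define $D_\lambda$ by

$$\frac1{D_\lambda}=\frac1D+\alpha\beta_1^2\,\frac{1-\lambda}{1+\lambda}.$$

**Lemma 2.** *Suppose that $\log M\le nR+\Delta$ and that the distortion under $P_\beta$ is at most $D$. For the $\lambda$-twin, let $\nu$ be the conditional law of $X$ given $\mathcal G$, and let $\mu$ be its mean. Then*

$$\mathbb E\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(\mu,D_\lambda)\big)\le\delta.$$

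*Proof:* By (4),

$$\mathbb E\,\mathrm{KL}\big(P_{X|UY}\|\mathcal N(\hat x,D)\big)=I(U;X|Y)+\tfrac12\log D-\tfrac12+\frac{\mathbb E(X-\hat x)^2}{2D}\le\delta.$$

Form a second law of $(U,Y,X,Y')$ by keeping the law of $(U,Y)$ and the twin kernel, but drawing $X$ from $\mathcal N(\hat x,D)$. The divergence of the true law from this one is at most $\delta$. Under the second law, Bayes' formula makes $X$ given $(U,Y,Y')$ Gaussian with variance $D_\lambda$. By the chain rule, the expected divergence of $\nu$ from that Gaussian is at most $\delta$. Moving its mean to $\mu$ can only decrease the divergence. ∎

### C. Proof of Theorem 1: Converse

Take $\beta_1=B$. By assumption, there is a $\kappa$ with $\max\{1-D,\alpha\}<\kappa<\rho(\ell)$. Choose $\lambda<1$, and then an integer $J$, such that

$$1-D_\lambda\le\kappa,\qquad \alpha+(1-\alpha)\lambda^{2J}\le\kappa.$$

Fix a nonzero admissible $h$ and put $\|h\|_\kappa^2=\sum_k\langle h,H_k\rangle^2\kappa^k$. Use the $\lambda$-twin and $w=\sum_{i=0}^{J-1}K^ih$, so that $h-w+Kw=K^Jh$.

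With $u=\lambda^i$ and another fresh copy $\xi''$, we have $K^ih=\mathbb E[h(N_u)|X,Y]$, where

$$N_u=(1-u)\alpha(X-\beta_0)+uN-\beta_1\sqrt{1-u^2}\,\xi''$$

is standard normal. The variance of $\mathbb E[N_u|X,Y]$ is $\alpha+(1-\alpha)u^2$. Mehler's formula therefore gives $\mathbb E(K^Jh)^2\le\|h\|_\kappa^2$.

For the second term of (5), let $m_u=\mathbb E[N_u|\mathcal G]$ and

$$\tau(u)=\big(\alpha+(1-\alpha)u\big)^2D_\lambda+(1-\alpha)(1-u^2).$$

If $\nu$ were exactly $\mathcal N(\mu,D_\lambda)$, the law of $N_u$ given $\mathcal G$ would be $\mathcal N(m_u,\tau(u))$. On $[0,1]$, the function $\tau$ is concave and at most $1$. Hence $\tau(u)\ge\min\{\tau(0),\tau(1)\}\ge1-\kappa$.

Consider any sequence of codes with $\delta\to0$. Lemma 2 and Pinsker's inequality give, for bounded $f$,

$$\mathbb E[f(N_u)|\mathcal G]-f_u(m_u)\to0\ \text{ in }L^2,\qquad\text{where } f_u(m)=\mathbb Ef\big(m+\sqrt{\tau(u)}\,G\big).$$

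Taking $f$ to be a complex exponential and taking expectations shows that $m_u$ converges in law to $\mathcal N(0,1-\tau(u))$. Now take $f=h$. Since $f_u$ is bounded and continuous,

$$\mathbb E\big(\mathbb E[K^ih|\mathcal G]\big)^2\longrightarrow\sum_k\langle h,H_k\rangle^2(1-\tau(u))^k\le\|h\|_\kappa^2.$$

Thus $\limsup_n\Gamma(h,w)\le(1+J^2)\|h\|_\kappa^2$. Applying (7) with $t^{-2}=64n(1+J^2)\|h\|_\kappa^2$ gives

$$\liminf_n\ n\,\mathcal E^\star(n,R,\Delta_n)\ge c\,\frac{\langle\psi,h\rangle^2}{\|h\|_\kappa^2},$$

with $c$ independent of $h$. For $k\ge3$, applying (6) to truncations of $H_k$ gives admissible functions converging to $H_k$ in $L^2(\varphi)$. The lower limit is therefore at least $c\,a_k^2\kappa^{-k}$ for every $k\ge3$. These numbers are unbounded because $\kappa<\rho(\ell)$. ∎

### D. Proof of Theorem 1: Achievability scheme

We first realize the Gaussian test channel, using a Poisson codebook with binning in the spirit of [18].

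**Lemma 3.** *There is a constant $C_0$ such that, for large $n$, some $(n,R,C_0\sqrt{n\log n})$ code has the following property. Under every $Q\in\mathcal P$, its decoder recovers with probability $1-O(n^{-4})$ a vector $Z^n=X^n+\Phi^n$, where $\Phi^n\sim\mathcal N(0,\sigma_\Phi^2I)$ is independent of $(X^n,Y^n)$.*

*Proof:* We simulate the variance $\sigma^2=\sigma_\Phi^2(1-n^{-1/2})$. The decoder adds the missing noise after reconstructing $X^n$.

*Encoder.* The common randomness contains a radius $\varrho$ with $\varrho^2/\sigma^2\sim\chi^2(n+2)$, and a unit-intensity Poisson process on $\mathbb R^n\times(0,\infty)$. Its points carry independent uniform labels in $\{1,\dots,M\}$, and we call the last coordinate time. The encoder selects the earliest point $Z^n$ within distance $\varrho$ of $X^n$ and sends its label.

Given the data and $\varrho$, the vector $Z^n-X^n$ is uniform in the ball of radius $\varrho$. So are the first $n$ coordinates of a uniform point on the sphere of radius $\varrho$ in $\mathbb R^{n+2}$. Hence $Z^n-X^n\sim\mathcal N(0,\sigma^2I)$, independently of the data.

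*Decoder.* Let $\epsilon=C\sqrt{(\log n)/n}$, and let $v_\varrho$ be the volume of the ball. Let $\mathcal A$ be the set of vectors within distance $(1+\epsilon)\sqrt{n(1+\sigma^2)}$ of the parallelogram $\{b_0\mathbf 1+b_1Y^n:b\in[-B,B]^2\}$. The decoder outputs the unique point of $\mathcal A\times(0,n/v_\varrho]$ with the received label, or $0$ if there is no unique such point.

The noise is uniformly sub-Gaussian. By Bernstein's inequality and the exponential law of the earliest time, the following hold with probability $1-O(n^{-4})$: the selected point lies in the search region, $\varrho\ge(1-\epsilon)\sigma\sqrt n$, and $\|Y^n\|\le n$.

Under the last two conditions, the parallelogram is covered by $O(n^2)$ unit balls. The expected number of points in the search region is then at most

$$Cn^3(1+\sigma^{-2})^{n/2}e^{Cn\epsilon}=e^{nR+O(\sqrt{n\log n})}.$$

For $C_0$ large enough, a label collision has probability $O(n^{-4})$.

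*Reconstruction.* Let $\Pi$ be the projection onto the span of $\mathbf 1$ and $Y^n$. Apply $\Pi+(I-\Pi)/(1+\sigma^2)$ to the decoded vector. Applied to the true $Z^n$, this map has total mean squared error $2\sigma^2+(n-2)\sigma^2/(1+\sigma^2)\le nD-c\sqrt n$. The decoded vector always has norm at most $C(\sqrt n+\|Y^n\|)$. By Cauchy–Schwarz, decoding failures add only $O(1/n)$. ∎

The learner uses projected stochastic approximation [19]. Put $\mathbf y=\mathbf 1\{|Y|\le1\}\,(1,Y)$ and

$$\Xi(b)=\mathbb E_Q\big[\mathbf y\,\psi(X-b_0-b_1Y)\big].$$

**Lemma 4.** *Suppose that each of $m$ independent blocks of observations gives, for every $b\in\mathcal B$, an unbiased estimate of $\Xi(b)$ with mean squared error at most $v$. Then there is a learner $\hat b\in\mathcal B$ with $\mathbb E_Q\mathcal E(\hat b,Q)\le C(v/m+m^{-2})$.*

*Proof:* The curvature bounds of Section II-B give $\Xi(b)\cdot(b-b^\star)\le-c_1|b-b^\star|^2$ and $|\Xi(b)|\le C|b-b^\star|$ on $\mathcal B$. At step $i$, add $2/(c_1k)$ times the estimate from block $i$ and project onto $\mathcal B$. Here $k=i+i_0$, and $i_0$ is a large constant. The mean squared distances $d_i$ to $b^\star$ satisfy

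$$d_{i+1}\le(1-2/k)\,d_i+Cv/k^2.$$

Multiply by $k(k-1)$, sum over $i$, and apply (2). ∎

Now let $R>R_{\rm c}(\ell)$, that is, $\rho(\ell)<1-D$. Define

$$g(z)=\sum_ka_k(1-D)^{-k/2}H_k\big(\sqrt{1-D}\,z\big).$$

For an independent $\Phi\sim\mathcal N(0,\sigma_\Phi^2)$, the variable $\sqrt{1-D}\,(G+\Phi)$ is standard normal and has correlation $\sqrt{1-D}$ with $G$. By hypercontractivity, the series for $g(G+\Phi)$ converges in $L^q$ for some $q>2$. By Mehler's formula, $\mathbb Eg(z+\Phi)=\psi(z)$ for almost every $z$.

Thus $\mathbf y\,g(Z-b_0-b_1Y)$ is unbiased for $\Xi(b)$. When $|Y|\le1$, the argument of $g$ is $N+\Phi$ plus a bounded shift. Hölder's inequality and $p\le2\varphi$ then bound the second moment uniformly. Lemma 4 with $m=n$ gives an excess error $O(1/n)$. Decoding failures add $O(n^{-4})$ because $\hat b\in\mathcal B$. ∎

### E. On the trade-off between loss and distortion

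If $\rho(\ell)<1$, the Hermite series of $\psi$ converges locally uniformly on $\mathbb C$, so $\ell$ extends to an entire function. This gives the following result.

**Corollary 1.** *Suppose that $\ell$ is not the restriction of an entire function. For all $R>0$ and $B>0$, no sequence of $(n,R,o(n))$ codes has worst-case excess error $O(1/n)$ over $\mathcal P$.*

This applies to the absolute, quantile, Huber and $\varepsilon$-insensitive losses. It also applies to the real-analytic loss $\log\cosh z$. Polynomial losses, including the one in [7], have $R_{\rm c}=0$.

Every intermediate value occurs. For $\ell(z)=\mathbb E|z+\eta G|$, the coefficients $a_k$ are those of the sign function multiplied by $(1+\eta^2)^{-k/2}$. Hence $R_{\rm c}=\frac12\log(1+\eta^{-2})$.

## IV. Non-asymptotic bound on the rate-loss function

### A. Definitions

We say that $\ell$ has a *kink of order $j\ge1$* if its distributional derivative $\ell^{(j+1)}$ is a finite signed measure with at least one atom. The absolute, quantile and $\varepsilon$-insensitive losses have $j=1$. The Huber and asymmetric least-squares losses have $j=2$. For $\Delta\le n$, put

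$$\Omega=\sqrt{4+\log(n/\Delta)}.$$

### B. Main result

**Theorem 2.** *In the setting of Section II, let $\ell$ have a kink of order $j$. For $n$ sufficiently large and $2C_0\sqrt{n\log n}\le\Delta\le n$,*

$$c\,\frac{\log\Omega}{\Delta\,\Omega^{2j-1}}\ \le\ \mathcal E^\star(n,R,\Delta)\ \le\ C\,\frac{\log\Omega}{\Delta\,\Omega^{2j-1}}. \tag{8}$$

*The lower bound holds for all $\log n\le\Delta\le n$. For any fixed $\beta$ with $\beta_1\ne0$, it also holds, with $c$ depending on $\beta$, when $\beta$ is known and the distortion constraint is imposed only under $P_\beta$.*

For example, take $\Delta=2C_0\sqrt{n\log n}$. Least squares then has excess error $O(1/n)$. For median regression on the same data, the best code has excess error of order $\log\log n/(\sqrt n\log n)$.

### C. Proof of Theorem 2: Converse

*Step 1: The perturbation.* Let $z_0$ be an atom of $\ell^{(j+1)}$. Let $\Theta$ be a real Schwartz function with $\Theta(0)=1$ and Fourier transform supported in $1\le|\omega|\le2$. For a large constant $A$, set

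$$F=A\Omega,\qquad w(z)=\Theta^{(j)}\big(F(z-z_0)\big),\qquad h=w^\circ.$$

The Fourier transform of $w$ vanishes on $(-F,F)$, and its $L^1$ norm does not depend on $F$. By Parseval's identity and (6), $\|h-w\|_\infty\le Ce^{-F^2/4}$. Integration by parts gives

$$\langle\psi,w\rangle=(-F)^{-j}\int\Theta\big(F(z-z_0)\big)\,(\psi\varphi)^{(j)}(dz).$$

The measure $(\psi\varphi)^{(j)}$ is $\varphi\,\ell^{(j+1)}$ plus an integrable function. By dominated convergence, the integral tends to $\varphi(z_0)\ell^{(j+1)}(\{z_0\})\neq0$ as $F\to\infty$. For $A$ large, therefore,

$$|\langle\psi,h\rangle|\ge cF^{-j}. \tag{9}$$

*Step 2: Reduction to a convolution.* Use the $0$-twin, and identify $w$ with $w(N)$. Then $Kw=\mathbb E[w(N)|X]$. Given $X$, the noise is Gaussian with variance $1-\alpha>0$. Hence the first term of (5) is at most $Ce^{-cF^2}$.

Write $Y=Y_++Y_-$, where $Y_\pm=(Y\pm Y')/2$. The variable $Y_-=(\xi-\xi')/2$ has a bounded density and is independent of $(U,X,Y_+)$. In particular, $\nu$ depends only on $(U,Y_+)$. Integrating over $Y_-$ first, and using $\beta_1\neq0$, gives

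$$\mathbb E\big(\mathbb E[w|\mathcal G]\big)^2\le C\,\mathbb E\|w\star\nu\|_2^2,\qquad\text{where } (w\star\nu)(a)=\int w(x-a)\,\nu(dx). \tag{10}$$

Norms in the rest of this section refer to Lebesgue measure unless stated otherwise.

*Step 3: An entropy bound.* Let $\gamma$ be the density of $\mathcal N(\mu,D_0)$. Write $\nu=f\gamma$ and $\mathsf k=\mathrm{KL}(\nu\|\gamma)=\int\eta(f)\gamma$, where $\eta(f)=f\log f-f+1$. The ratio $\eta(f)/(f-1)^2$ is decreasing, and $\eta(f)\ge\frac12f\log f$ for $f\ge e^2$. Since $F\ge e^2$,

$$(f-1)^2\le\frac{2F}{\log F}\,\eta(f)\quad(f\le F),\qquad f-1\le\frac{2}{\log F}\,\eta(f)\quad(f>F).$$

Split $\nu=\gamma+\nu_1+\nu_2$, with $\nu_1=(f-1)\mathbf 1\{f\le F\}\gamma$ and $\nu_2=(f-1)\mathbf 1\{f>F\}\gamma$. Then

$$\|\nu_1\|_2^2\le\frac{CF\,\mathsf k}{\log F},\qquad \|\nu_2\|_1^2\le\|\nu_2\|_1\le\frac{2\,\mathsf k}{\log F}.$$

Also $\|w\|_1^2=C/F^2$ and $\|w\|_2^2=C/F$. Apply Young's inequality to $\nu_1$ and $\nu_2$, and Plancherel's identity to $\gamma$. This gives

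$$\|w\star\nu\|_2^2\le C\Big(\frac{\mathsf k}{F\log F}+e^{-D_0F^2}\Big).$$

*Step 4: Conclusion.* By Lemma 2 and (10),

$$\Gamma(h,w)\le\frac{C\delta}{F\log F}+Ce^{-cF^2}.$$

For $A$ large, $e^{-cF^2/2}\le\delta$, so the second term is absorbed by the first. Take $t^2=c'F\log F/\Delta$. Since $F\log F\le C\log n\le C\Delta$, the conditions of (7) hold for a small constant $c'$. By (9), the worst-case excess error is at least $cF^{1-2j}\log F/\Delta$. ∎

### D. Proof of Theorem 2: Achievability scheme

The code of Lemma 3 supplies the low frequencies of $\psi$. The remaining $\Delta/2$ nats supply the high frequencies.

Let $F=\lceil a\Omega\rceil$ for a small constant $a>0$. Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Apply the Fourier multiplier $\chi(\omega/F)$ to $\psi$ to obtain $\psi_{\rm lo}$, and set $\psi_{\rm hi}=\psi-\psi_{\rm lo}$.

*Low frequencies.* Apply the multiplier $\chi(\omega/F)e^{\sigma_\Phi^2\omega^2/2}$ to $\psi$ to obtain $g$. Then $\mathbb Eg(z+\Phi)=\psi_{\rm lo}(z)$.

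This multiplier is supported in $[-2F,2F]$, and its derivatives of any fixed order are $O(e^{CF^2})$. So $|g|$ is at most $e^{CF^2}$ times a fixed polynomial. For $a$ small enough, $\mathbf y\,g(Z-b_0-b_1Y)$ has second moment at most $C\delta^{-1/2}$.

*High frequencies.* Let $\Upsilon$ have Fourier transform $(1-\chi(\omega))/(\mathrm i\omega)^j$. It is the difference between $z_+^{j-1}/(j-1)!$ and its smoothing by $\chi$. This smoothing preserves polynomials, so $\Upsilon$ decays rapidly and has bounded variation. Since $\psi_{\rm hi}=F^{1-j}\,\Upsilon(F\cdot)*\ell^{(j+1)}$,

$$\|\psi_{\rm hi}\|_2^2\le CF^{1-2j},\qquad \mathrm{TV}(\psi_{\rm hi})\le CF^{1-j}, \tag{11}$$

where $\mathrm{TV}$ is the total variation of a function.

We remove the quantization bias by randomized truncation, as in [20]. Let $X^{(l)}$ be $X$ rounded down to the grid of step $2^{-l}/F$. Draw an independent depth $\mathsf L$ with $\mathbb P(\mathsf L\ge l)=2^{-l/2}$, and describe $X^{(\mathsf L)}$. With $u_l=\psi_{\rm hi}(X^{(l)}-b_0-b_1Y)$, the decoder can form, for any $b$,

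$$\hat u=u_0+\sum_{l=1}^{\mathsf L}2^{l/2}(u_l-u_{l-1}).$$

Let $u_\infty=\psi_{\rm hi}(X-b_0-b_1Y)$. The density of $X$ given $Y$ is at most $1$. Hence, by (11),

$$\mathbb E[u_\infty^2|Y]\le CF^{1-2j},\qquad \mathbb E[(u_l-u_\infty)^2|Y]\le\mathrm{TV}(\psi_{\rm hi})^2\,\frac{2^{-l}}F\le C2^{-l}F^{1-2j}.$$

The $l$th term of $\hat u$, including the indicator of $\{\mathsf L\ge l\}$, thus has root mean square at most $C2^{-l/4}F^{1/2-j}$. Summing gives

$$\mathbb E[\hat u|Y]=\mathbb E[u_\infty|Y],\qquad \mathbb E[\hat u^2|Y]\le CF^{1-2j}.$$

*The code.* One description needs $\log F+O(1+|X|+\mathsf L)$ nats in a prefix code. Hence $m$ descriptions fit in $C_1m\log\Omega$ nats except with probability $e^{-cm}$, for a large constant $C_1$. Take $m=\lfloor\Delta/(2C_1\log\Omega)\rfloor$, and count an overflow as a decoding failure.

Form $m$ blocks of $\lfloor n/m\rfloor$ samples. Append the description of the first sample of each block to the message of Lemma 3. The result is an $(n,R,\Delta)$ code.

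In each block, average $\mathbf y\,g(Z-b_0-b_1Y)$ and add $\mathbf y\hat u$ from the first sample. This estimate is unbiased for $\Xi(b)$, with $v\le C(F^{1-2j}+\delta^{-1/2}m/n)$. Lemma 4 gives

$$\mathcal E^\star(n,R,\Delta)\le C\Big(\frac{F^{1-2j}}m+\frac{\sqrt\delta}{\Delta}+\frac1{m^2}+n^{-4}+e^{-cm}\Big).$$

We have $\sqrt\delta=e^{2-\Omega^2/2}$ and $m\ge n^{1/3}$. The first term therefore dominates up to a constant, which proves (8). ∎

For $j=1$, the same descriptions with $F=1$, $g=0$ and $\psi$ in place of $\psi_{\rm hi}$ give an error $O(1/\Delta)$ from $\Delta$ nats alone. By (8), the $nR$ nats of optimal reconstruction improve this bound only by a factor of order $\Omega/\log\Omega$.

## V. Extension to general sources

Lemma 2 uses the explicit Gaussian solution. We now replace it by one step of the Blahut–Arimoto iteration [21], which shows that every nearly optimal test channel is close to an analytic one.

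### A. Definitions

Consider a source $P$ and a distortion measure $d$ with the following properties.

- $X$ has a density $p_X$ on $[-1,1]$, bounded above and away from zero.
- $P_{Y|X=x}$ has a density $p(y|x)$ with respect to $P_Y$, bounded away from zero.
- The functions $x\mapsto p(y|x)$ and $x\mapsto d(x,\hat x)$ extend holomorphically to a fixed complex neighborhood of $[-1,1]$, with a common bound.

Let $R_{\rm WZ}$ be the Wyner–Ziv function [9], the infimum of $I(U;X|Y)$ over test channels and decoders meeting a given distortion. Fix $D$ such that $R_{\rm WZ}$ is finite at some smaller distortion. A code has redundancy $\Delta$ if its distortion under $P$ is at most $D$ and $\log M\le nR_{\rm WZ}(D)+\Delta$.

The task is to estimate $\mathbb E_Q\,s(X,Y)$ for a bounded measurable $s$, such as the loss of a given predictor. Let $\mathrm{MSE}$ be the worst mean squared error over laws $Q$ with $Q_X=P_X$ and $|dQ/dP-1|\le1/2$. For a bounded function $b$ with $\mathbb Eb(Y)=0$, define

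$$s_b(x)=\int s(x,y)\,b(y)\,P_Y(dy).$$

This removes terms depending on $x$ alone, which the encoder can average by itself.

### B. Main result

**Theorem 3.** *Under the assumptions of Section V-A:*

*(i) If a sequence of codes has redundancy $o(n)$ and $\mathrm{MSE}=O(1/n)$, then every $s_b$ agrees almost everywhere with a function analytic on $[-1,1]$.*

*(ii) If some $s_b$ has bounded variation and a jump in $(-1,1)$, then every code with redundancy $\Delta\in[1,n]$ satisfies*

$$\mathrm{MSE}\ge\frac{c}{\Delta\log^2(2n/\Delta)}.$$

Part (ii) covers the error probability of any rule predicting the sign of $X$ from $Y$ that is not almost surely constant. For this task, appending $\Delta$ nats of signs to any code gives $\mathrm{MSE}=O(1/\Delta)$. The dependence on $\Delta$ is thus tight up to the logarithmic factor.

*Proof:* *Step 1: An analytic approximation.* Take $U$ as in Section III-B. Since $I(U;X)\le I(U;X|Y)+I(X;Y)<\infty$, the law $P_{UX}$ has a density $f(u,x)$ with respect to $P_U\times P_X$. The corresponding density of $P_{UY}$ is $\bar f(u,y)=\int f(u,x)p(y|x)P_X(dx)$, which is bounded above and away from zero.

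Let $-\zeta\le0$ be a subgradient of the convex function $R_{\rm WZ}$ at $D$. Define

$$A(u,x)=\int\big[\log\bar f(u,y)-\zeta\,d(x,\hat x(u,y))\big]\,p(y|x)\,P_Y(dy),$$

$$\mathsf Z(x)=\int e^{A(u,x)}P_U(du),\qquad \tilde f(u,x)=e^{A(u,x)}/\mathsf Z(x).$$

The functions $A(u,\cdot)$ are holomorphic, uniformly bounded, and real on $[-1,1]$. On a smaller neighborhood $\mathcal O$, independent of the code, we have $|\mathrm{Im}\,A|\le1$ and hence $\mathrm{Re}\,\mathsf Z\ge c$. So the functions $\tilde f(u,\cdot)$ are holomorphic and uniformly bounded on $\mathcal O$.

By (4),

$$\mathbb E\log\frac{f(U,X)}{\tilde f(U,X)}-\mathbb E\log\mathsf Z(X)=I(U;X|Y)+\zeta\,\mathbb E\,d(X,\hat x(U,Y))\le R_{\rm WZ}(D)+\zeta D+\delta.$$

Let $\tilde U$ have law $\tilde f(u,x)P_U(du)$ given $(X,Y)=(x,y)$. Since $I(\tilde U;X|Y)\le\mathbb E\,\mathrm{KL}(P_{\tilde U|X}\|P_{U|Y})$,

$$R_{\rm WZ}(D)+\zeta D\le I(\tilde U;X|Y)+\zeta\,\mathbb E\,d(X,\hat x(\tilde U,Y))\le-\mathbb E\log\mathsf Z(X).$$

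Thus $\mathbb E\log(f/\tilde f)\le\delta$, which implies $\iint(\sqrt f-\sqrt{\tilde f})^2\,dP_U\,dP_X\le\delta$. Because $\int f(u,x)P_X(dx)=1$ and $\tilde f\le C$, Cauchy–Schwarz gives

$$\mathbb E\Big(\int_{-1}^1|f(U,x)-\tilde f(U,x)|\,dx\Big)^2\le C\delta. \tag{12}$$

*Step 2: A two-point bound.* For a function $a$ with $|a|\le2$, let $\epsilon(a)$ be the supremum of $|\int_{-1}^1ag|$ over holomorphic $g$ bounded by $1$ on $\mathcal O$. Take $Y'$ conditionally independent of $Y$ given $X$, with the same conditional law, and set

$$h(x,y)=w(x,y)=\frac{a(x)b(y)}{p_X(x)p(y|x)}.$$

Then $Kw=\mathbb E[h|X]=0$. Bayes' formula gives

$$\big|\mathbb E[w|\mathcal G]\big|\le C\,\Big|\int_{-1}^1a(x)\,p(Y'|x)\,f(U,x)\,dx\Big|.$$

Replacing $f$ by $\tilde f$ and using (12) yields $\Gamma(h,w)\le C(\delta+\epsilon(a)^2)$.

Apply Lemma 1 with $t^2=c'/(1+\Delta+n\epsilon(a)^2)$ and $c'$ small. The two laws of $(S,W,Y^n)$ are within $1/2$ in total variation, while the two targets differ by $t\int as_b$. Therefore

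$$\mathrm{MSE}\ge\frac{c\,\big(\int_{-1}^1a\,s_b\big)^2}{1+\Delta+n\,\epsilon(a)^2}, \tag{13}$$

with $c$ independent of $a$.

*Step 3: Part (i).* Let $a$ be the Legendre polynomial of degree $k$, so that $|a|\le1$. Bounded holomorphic functions on $\mathcal O$ have geometrically decaying Legendre coefficients, uniformly. Conversely, geometric decay of these coefficients implies analyticity on $[-1,1]$ [22].

The first fact gives $\epsilon(a)\le Ce^{-ck}$. Multiplying (13) by $n$ and letting $n\to\infty$ then gives $|\int as_b|\le Ce^{-ck}$ for all $k$. The second fact proves (i).

*Step 4: Part (ii).* Let $x_0$ be the location of the jump, and take

$$a(x)=\frac{d}{dx}\Big[F^{-1}\cos\big(F(x-x_0)\big)\,e^{-F(x-x_0)^2}\Big].$$

Integration by parts and dominated convergence give $|\int as_b|\ge c/F$ for large $F$.

To bound $\epsilon(a)$, write the cosine as two exponentials. Deform $[-1,1]$ into the other three sides of a thin rectangle in $\mathcal O$, above the axis for one exponential and below it for the other. On these sides the integrand is $O(e^{-cF})$, so $\epsilon(a)\le Ce^{-cF}$. Taking $F=C\log(2n/\Delta)$ in (13), with $C$ large, proves (ii). ∎

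## VI. Conclusion

Whether optimal reconstruction is compatible with learning at the parametric speed depends on the analyticity of the task. In the linear model of Section II, with a large enough range of slopes, each convex loss considered has a critical rate separating compatibility from incompatibility. For losses with a kink, the minimax error is governed by the redundancy of the code, and Theorem 2 gives its order. The same obstruction holds for the bounded sources of Section V.

The boundary case $R=R_{\rm c}(\ell)$ and the exact constant in (8) remain open. Our converses concern average distortion and one-way codes, and our constructions use common randomness. Extensions to excess-distortion probability, feedback and deterministic constructions are left for future work.

## References

[1] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, no. 6, 1987.

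[2] T. S. Han and S. Amari, "Statistical inference under multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 44, no. 6, 1998.

[3] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[4] M. Raginsky, "Learning from compressed observations," in *Proc. IEEE Information Theory Workshop*, 2007.

[5] G. Katz, P. Piantanida, and M. Debbah, "Distributed binary detection with lossy data compression," *IEEE Trans. Inf. Theory*, vol. 63, no. 8, 2017.

[6] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. ICML*, 2019.

[7] J. Wei, E. Dupraz, and P. Mary, "Asymptotic and non-asymptotic rate-loss bounds for linear regression with side information," in *Proc. EUSIPCO*, 2023.

[8] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, no. 1, 1976.

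[9] A. D. Wyner, "The rate-distortion function for source coding with side information at the decoder—II: General sources," *Information and Control*, vol. 38, 1978.

[10] J. Wei, P. Mary, and E. Dupraz, "Rate-loss regions for polynomial regression with side information," arXiv:2407.06591, 2024.

[11] T. Weissman and E. Ordentlich, "The empirical distribution of rate-constrained source codes," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, 2005.

[12] A. Kipnis and G. Reeves, "Gaussian approximation of quantization error for estimation from compressed data," arXiv:2001.03243, 2020.

[13] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, vol. 19, no. 3, 1991.

[14] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Commun. Statist. Theory Methods*, vol. 18, no. 12, 1989.

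[15] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[16] M. S. Rahman and A. B. Wagner, "On the optimality of binning for distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[17] H. Wu and S. Watanabe, "Distributed hypothesis testing against dependence," arXiv:2608.24403, 2026.

[18] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.

[19] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, no. 4, 2009.

[20] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, vol. 63, no. 5, 2015.

[21] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, no. 4, 1972.

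[22] P. J. Davis, *Interpolation and Approximation*. Dover, 1975.
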